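# A SHORT TERMINATION PROOF FOR THE MODIFIED AUCTION ALGORITHM FOR SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas [Ber92] proved that his modified auction algorithm terminates with a shortest path when the destination is reachable, all cycles have positive length, and the initial prices satisfy complementary slackness. We give a simpler proof of this theorem, for arbitrary real arc lengths. After a standard change of variables, every iteration selects a node whose price is the smallest in the whole graph, along an arc or loop of length zero. Optimality is then immediate, and termination follows by counting price values.

## 1. THE MODIFIED AUCTION ALGORITHM

Consider a directed graph with node set $\mathcal N=\{1,\ldots,N\}$ and arc set $\mathcal A$. Each arc $(m,k)$ joins two distinct nodes and has a real length $a_{mk}$, possibly negative. Paths and cycles are directed, and their lengths are the sums of their arc lengths. We assume that every cycle has positive length, and we seek a shortest path from the origin $1$ to a destination $t\neq1$. For each node $m$, let

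$$A(m)=\{k\mid (m,k)\in\mathcal A\}\cup\{m\},\qquad a_{mm}=0.$$

The algorithm of [Ber92] updates a path $P$ that starts at node 1, together with a price $p_m$ for each node. The last node of $P$ is its *terminal node*. An *extension* appends a node to $P$, and a *contraction* deletes the terminal node. Initially $P=(1)$, $p_1=\infty$, and the other prices are any real numbers satisfying the complementary slackness condition

$$p_m\le a_{mk}+p_k,\qquad \forall\ (m,k)\in\mathcal A,\ m\ne1. \tag{1}$$

**Typical Iteration**

Let $i$ be the terminal node of $P$. Select a node $j\in A(i)$ that attains

$$b=\min_{k\in A(i)}\{a_{ik}+p_k\}. \tag{2}$$

The choice $j=i$ is allowed only if $i$ is the sole minimizer; other ties are broken arbitrarily. Set

$$p_j:=\min_{k\in A(i),\,k\ne j}\{a_{ik}+p_k\}-a_{ij}. \tag{3}$$

Contract $P$ if $j=i$, and extend it by $j$ if $j\neq i$. Stop if $j=t$.

We allow infinite prices and take an empty minimum to be $\infty$. The convenience assumptions of [Ber92] on outgoing arcs will then not be needed.

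By Eqs. (2) and (3), prices never decrease. Also, $p_t$ has its finite initial value at the start of every iteration, because selecting $t$ stops the algorithm.

## 2. AN EQUIVALENT SHORTEST PATH PROBLEM

Assume from now on that there is a path from 1 to $t$. Nodes that cannot be reached from 1 are never examined, so we discard them. Let $d_m$ be the shortest distance from 1 to $m$. Since cycles have positive length, $d_m$ is attained by one of the finitely many simple paths, and $d_1=0$. We make the familiar change of variables (see [EdK72], [Joh77])

$$\bar a_{mk}=a_{mk}+d_m-d_k,\qquad \bar p_m=p_m+d_m. \tag{4}$$

It is used only in the analysis. We have

$$\bar a_{mk}+\bar p_k=(a_{mk}+p_k)+d_m,\qquad \forall\ k\in A(m).$$

Hence condition (1) and the set of minimizers in Eq. (2) are unchanged, while the right-hand side of Eq. (3) is shifted by $d_j$, as Eq. (4) requires. Every run of the algorithm is therefore also a run in the new variables.

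Cycle lengths are unchanged. The lengths of all paths from 1 to $m$ are shifted by $-d_m$, so the shortest ones are the same as before and now have length zero. Finally, $\bar a_{mk}\ge0$ because $d_k\le d_m+a_{mk}$. Dropping the bars, we may thus assume the following:

> *All arc lengths are nonnegative, and every node can be reached from node 1 along arcs of length zero.*

## 3. THE MINIMUM PRICE PROPERTY

We will show that two conditions hold throughout the algorithm. The first is

$$a_{mk}=0,\qquad \forall\ (m,k)\in P. \tag{5}$$

It implies that $P$ is simple, since no cycle has length zero. For each node $m$ other than the terminal node $i$, we may then define

$$s(m)=\begin{cases}\text{the node following } m \text{ on } P, & \text{if } m\in P,\\ m, & \text{if } m\notin P.\end{cases}$$

The map $s$ is one-to-one. The second condition is

$$p_{s(m)}\le a_{mk}+p_k,\qquad \forall\ m\ne i,\ k\in A(m). \tag{6}$$

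Both conditions hold initially, in view of Eq. (1). Suppose that they hold at the start of an iteration. We verify two properties, the second of which completes the induction.

(a) *Before its price is updated, the selected node $j$ satisfies*

$$a_{ij}=0,\qquad p_j=\min_{k\in\mathcal N}p_k. \tag{7}$$

We first show that every price is at least the number $b$ of Eq. (2). We have $p_i\ge b$, and by Eq. (6) with $k=m$, prices are nonincreasing along $P$. So all nodes of $P$ have price at least $b$.

Now let $(m,k)$ be an arc of length zero with $p_m\ge b$. If $m=i$, Eq. (2) gives $p_k\ge b$. If $m\ne i$, Eq. (6) gives $p_k\ge p_{s(m)}\ge b$, since $s(m)$ is either $m$ or a node of $P$. The bound therefore spreads from node 1 along arcs of length zero, and so reaches every node.

In particular, $b\le p_t<\infty$ and $b\le p_j\le a_{ij}+p_j=b$. This proves Eq. (7).

(b) *Conditions (5) and (6) hold after the iteration.*

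Since $p_j$ is finite, we have $j\ne1$, so the path $(1)$ is never contracted. Condition (5) is preserved because $a_{ij}=0$. For the new path we have $s(i)=j$, and Eq. (3) gives condition (6) for $m=i$.

For any other node $m$ that is now nonterminal, $s(m)$ is the same as before, and it differs from $j$ because $s$ is one-to-one. Thus the left-hand side of Eq. (6) is unchanged, while the right-hand side has not decreased.

## 4. RELATION TO EARLIER PROOFS

The algorithm was motivated by a related method of Cerulli, De Leone, and Piacente [CDP92], and the two are compared in [Ber92, Section 4]. The only earlier proof of the theorem known to us is the one in [Ber92]. After verifying complementary slackness, it obtains optimality by comparing sums of prices and auxiliary dual variables along two paths, and simplicity of $P$ by summing around a cycle. It then supposes that the run is infinite. A case analysis of the nodes that lie on $P$ infinitely often produces a cycle, and a passage to the limit on that cycle shows that some price diverges. Finally, the origin and the nodes with divergent prices are shown to be cut off from $t$.

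We retain only the first of these steps: condition (6) is the complementary slackness condition of [Ber92] in the variables (4), and $s$ is the assignment used there. Property (a) gives optimality, simplicity, and a bound on the selected price all at once. A finite count then replaces the analysis of infinite runs.

The counting idea is Bertsekas's. For the original auction algorithm [Ber91], he uses the fact that every price is an initial price plus the length of a path. That argument does not apply directly here, because Eq. (3) subtracts an arc length, and sums and differences of real lengths can form a dense set. Equation (7) removes this obstacle: in the new variables, the length subtracted is always zero.

Property (a) is akin to the Dijkstra-like order in which the original algorithm first visits nodes [Ber91]. It also resembles the best-first property of Korf's recursive search [Kor92], which likewise uses second best values. Monotonicity of prices along the path appears as the downhill path property in [Ber22]. The algorithms of that paper have short termination proofs, but these rely on a parameter $\epsilon>0$ in the price rises, which is absent here. Without such a parameter, auction algorithms for general assignment problems may cycle [Ber23, Section 2.1].

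## 5. TERMINATION PROOF

We can now prove the theorem of [Ber92].

**Proposition 1:** Let the arc lengths be real, let every cycle have positive length, and let the algorithm be initialized as in Section 1. If $t$ can be reached from node 1, the algorithm stops after finitely many iterations, and its final path is a shortest path from 1 to $t$.

**Proof:** We use the variables of Section 2. Since $a_{ij}=0$ by Eq. (7), every finite price produced by Eq. (3) has the form $a_{ik}+p_k$. By induction, every finite price is an initial price plus a sum of arc lengths, with repetitions allowed. There are finitely many arc lengths and none is negative, so the numbers of this form that do not exceed the initial value of $p_t$ make up a finite set $S$.

At the start of a contraction at node $i$, we have $p_i\le p_t$ by Eq. (7), so $p_i\in S$. The contraction raises $p_i$ strictly, because $i$ is the sole minimizer in Eq. (2). Since prices never decrease, there are at most $|S|$ contractions at each node. Since $P$ is simple, the number of extensions exceeds the number of contractions by at most $N-1$.

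The algorithm therefore stops, with $P$ ending at $t$. By Eq. (5), $P$ has length zero, and no path has negative length. **Q.E.D.**

## REFERENCES

[Ber91] Bertsekas, D. P., "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, Vol. 1, 1991, pp. 425-447.

[Ber92] Bertsekas, D. P., "Modified Auction Algorithms for Shortest Paths," Lab. for Information and Decision Systems Report P-2150, M.I.T., December 1992.

[Ber22] Bertsekas, D. P., "New Auction Algorithms for Path Planning, Network Transport, and Reinforcement Learning," arXiv:2207.09588, 2022.

[Ber23] Bertsekas, D. P., "New Auction Algorithms for the Assignment Problem and Extensions," arXiv:2310.03159, 2023.

[CDP92] Cerulli, R., De Leone, R., and Piacente, G., "A Modified Auction Algorithm for the Shortest Path Problem," University of Salerno Report, 1992 (as cited in [Ber92]).

[EdK72] Edmonds, J., and Karp, R. M., "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," J. of the ACM, Vol. 19, 1972, pp. 248-264.

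[Joh77] Johnson, D. B., "Efficient Algorithms for Shortest Paths in Sparse Networks," J. of the ACM, Vol. 24, 1977, pp. 1-13.

[Kor92] Korf, R. E., "Linear-Space Best-First Search: Summary of Results," Proceedings of the Tenth National Conference on Artificial Intelligence (AAAI), 1992.
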